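\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tmix}{\tau_{mix}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\din}{\mathrm{in}}
\newcommand{\dout}{\mathrm{out}}

\title{Broadcast by Forwarding Needs Polylogarithmic Overhead,\\ Even on Expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the task of delivering $k$ messages from one source to all $n$ nodes of a CONGEST network whose topology the nodes do not know. Paramonov and Wattenhofer solve it on expanders within a polylogarithmic factor of the optimal number of rounds, and Emdin, Guerraoui and Paramonov recently achieved a factor of $O(\log^3 n)$ on every graph. Both algorithms forward the messages without coding them.

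We prove that such algorithms cannot avoid a polylogarithmic factor. Every randomized forwarding algorithm is slower than the best forwarding schedule by a factor of $\Omega((\log n/\log\log n)^{1/3})$ on some graphs of constant conductance. The bound is unconditional and allows unlimited local computation. On graphs of polylogarithmic mixing time it persists when the optimum exceeds any fixed power of $\log n$, so no polylogarithmic additive term can absorb it.

We also show that an arbitrary CONGEST algorithm that packs nearly the maximum number of spanning trees with polylogarithmic weight must lose the same factor, relative to the best possible tree diameter, in its running time or in the diameter of its trees.
\end{abstract}

\section{Introduction}
Nodes in the CONGEST model~\cite{Peleg} work under two handicaps: their links are narrow, and they do not know the network. Comparing a distributed algorithm with the best schedule tailored to the same network isolates the cost of the second handicap. We call the ratio of the two round complexities the \emph{overhead} of the algorithm.

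For broadcasting many messages, the search for a small overhead began with Ghaffari~\cite{Gha}. Paramonov and Wattenhofer~\cite{PW} obtained $O(\tmix\log^3 n)$, where $\tmix$ is the mixing time, which is $O(\log^4 n)$ on the best expanders. Emdin, Guerraoui and Paramonov~\cite{EGP2} then obtained $O(\log^3 n)$ on all graphs. One could hope that the remaining logarithms are artifacts of the methods, at least on expanders. We show that, as long as messages are forwarded rather than coded, a power of $\log n$ has to stay.

\subsection{Model and Problem}
The network is a simple connected graph on $n$ nodes with $O(\log n)$-bit identifiers, and communication is synchronous. A source $s$ starts with a set $M$ of $k$ messages, named $1,\dots,k$.

\begin{definition}[Forwarding algorithm]
A node \emph{holds} a message if it is the source or has received a copy of that message. In each round of a \emph{forwarding algorithm}, a node may send along each incident edge an arbitrary control string, together with copies of messages that it holds. The broadcast is finished when every node holds every message. The \emph{load} of an execution is the largest total number of copies sent along one edge in one direction.
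\end{definition}

In CONGEST, an edge carries one message and $O(\log n)$ control bits per direction and round. We write $\OPT$ for the smallest number of rounds in which a CONGEST forwarding schedule designed for the given instance can finish. Allowing this schedule to use coding could only decrease $\OPT$, so our lower bounds on the overhead hold against that benchmark too.

Our bounds allow shared randomness and unlimited computation. Nodes may know $n$, $k$, the identifiers of their neighbors, and the family of graphs from which the network is taken. The contents of the messages play no role, and we fix them arbitrarily.

\subsection{Preliminaries and Notation}
We write $[r]=\{1,\dots,r\}$ and $\delta$ for the minimum degree. For a node set $S$, $\vol(S)$ is the sum of its degrees and $\partial S$ is the set of edges leaving it. The \emph{conductance} $\Phi$ is the minimum of $|\partial S|/\min\{\vol(S),\vol(V\setminus S)\}$ over nonempty proper subsets $S$. The mixing time is the time that the lazy random walk needs to come inverse-polynomially close to stationarity. It satisfies $\tmix=O(\Phi^{-2}\log n)$~\cite{SJ}. As in~\cite{PW}, an \emph{expander} is a graph of polylogarithmic mixing time.

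A \emph{tree packing} is a list of spanning trees. Its \emph{size} is their number, its \emph{diameter} is their largest diameter, and its \emph{weight} is the largest number of them that use one edge. An algorithm outputs a packing if every node learns, for each incident edge, the indices of the trees that contain it. We abbreviate
\[
\beta(n)=\left(\frac{\log n}{\log\log n}\right)^{1/3}.
\]

\subsection{Our Contribution}
Our main result concerns graphs that mix as fast as one could ask for.

\begin{theorem}\label{thm:main}
There is a constant $\gamma>0$ with the following property. For every randomized CONGEST forwarding algorithm and infinitely many $n$, there is an $n$-node instance of conductance at least $1/30$, and hence $\tmix=O(\log n)$, on which the algorithm finishes within $\gamma\,\beta(n)\cdot\OPT$ rounds with probability at most $1/n$.
\end{theorem}

Together with~\cite{EGP2}, this shows that the best overhead of a forwarding algorithm is $\log^{\Theta(1)}n$, both on expanders and on general graphs. To our knowledge, no super-constant lower bound was known.

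In Theorem~\ref{thm:main} the optimum is only $\Theta(\beta(n))$. The next theorem shows that the loss is not caused by a small additive term.

\begin{theorem}\label{thm:additive}
Fix an integer $C\ge1$. There are $\gamma,\varepsilon>0$ such that for every randomized CONGEST forwarding algorithm, each of the following holds for infinitely many $n$.
\begin{enumerate}
\item[(i)] On some $n$-node instance with $\tmix=\log^{O(C)}n$ and $\OPT\ge\log^Cn$, the algorithm finishes within $\gamma\,\beta(n)\cdot\OPT$ rounds with probability at most $1/n$.
\item[(ii)] On some $n$-node instance, not necessarily an expander, it finishes within $C\cdot\OPT+n^\varepsilon$ rounds with probability at most $1/n$.
\end{enumerate}
\end{theorem}

The algorithm of~\cite{PW} rests on a distributed tree packing of size $\delta$ and logarithmic weight. For the task of building such a packing, we need no restriction on the algorithm.

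\begin{theorem}\label{thm:packing}
Fix an integer $C\ge1$. There is $\gamma>0$ such that for every randomized CONGEST algorithm and infinitely many $n$, some $n$-node graph of conductance at least $1/30$ has the following properties. It has a tree packing of size $\delta$, weight at most $2$ and diameter $O(\beta(n))$. However, with probability at least $1-1/n$, the algorithm fails to output within $\gamma\,\beta(n)^2$ rounds a packing of size at least $\delta/\log^Cn$, weight at most $\log^Cn$ and diameter at most $\gamma\,\beta(n)^2$.
\end{theorem}

All three statements come from a single construction.

\begin{theorem}\label{thm:family}
There is a constant $m_0$ such that for all integers $m\ge m_0$, $\ell\ge1$ and $W\ge m^2\ell$, there is a family $\mathcal G$ of instances with common values of $n$ and $k$, where $\log n=\Theta(m^3\log W)$ and $\log k=\Theta(m^2\log W)$, that satisfies the following.
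\begin{enumerate}
\item[(a)] Every instance has minimum degree $k$ and conductance at least $1/(30\ell)$.
\item[(b)] Every instance has $2m\ell\le\OPT\le25m\ell$, and has a tree packing of size $k$, weight at most $2$ and diameter at most $50m\ell$.
\item[(c)] Consider a randomized forwarding algorithm that may send $k$ control bits and any number of messages per edge, direction and round. On some instance, the probability that it finishes within $m^2\ell$ rounds with load at most $W$ is at most $2^{-k}$.
\end{enumerate}
\end{theorem}

\section{Related Work}
\paragraph*{Previous Work.}
Ghaffari~\cite{Gha} broadcasts along a nearly optimal tree packing, after a precomputation that takes about as long as pipelining the messages down one tree. Chandra et al.~\cite{CCDGL} are optimal up to polylogarithmic factors when $k=\Omega(n)$. These algorithms, like those of~\cite{PW,EGP2}, are forwarding algorithms.

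There are two negative results in~\cite{PW}. Computing $\OPT$ exactly is NP-hard, and $\OPT$ can be far above the bounds given by the diameter and the minimum cut. Neither limits the overhead. Local computation is free in CONGEST, and the second result is about graphs on which the best schedule is itself slow.

\paragraph*{Network Coding.}
For known topologies, Emdin, Guerraoui and Paramonov~\cite{EGP1} determine the optimal broadcast time with coding. They show that forwarding loses a factor of $O(\log n)$ against it, and sometimes a factor of $3/2$. Haeupler, Wajc and Zuzic~\cite{HWZ} prove a polylogarithmic coding gap for the completion time of multiple unicasts. In our separation both sides forward, and they differ only in what they know.

\paragraph*{Tree Packing.}
Chuzhoy, Parter and Tan~\cite{CPT} study when packings of small diameter exist. Censor-Hillel, Ghaffari and Kuhn~\cite{CGK} prove polynomial round lower bounds for computing packings whose size approximates the edge connectivity. Theorem~\ref{thm:packing} instead promises a large packing of small diameter, and measures the algorithm against that diameter.

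\paragraph*{Lower Bound Techniques.}
We draw on several known ideas. Our switch is modeled on the integrality gap instances for directed Steiner tree of Zosin and Khuller~\cite{ZK} and of Li and Laekhanukit~\cite{LL}. That a regular tree looks locally like a graph of high girth is used in many locality bounds, for example by Linial~\cite{Lin} and, for resource allocation, by Flor\'een et al.~\cite{FHKS}. Overwhelming a thin network of shortcuts with many parallel copies goes back to Peleg and Rubinovich~\cite{PR}. Haeupler, Hershkowitz and Wajc~\cite{HHW} accumulate delays on fixed multicast trees by branching over the choices of a schedule. Finally, we simulate wide links by cliques, much as in~\cite{PW}.

\section{Construction Overview}
The network consists of blocks nested $m$ levels deep. A block can pass the messages to its children in two ways. The fast way takes $O(\ell)$ rounds, but it requires certain switches to be set correctly. The slow way always works and takes $\Theta(m\ell)$ rounds. A schedule that knows the network goes all the way down the fast way, and then uses slow connections in all blocks at once to fill in what is missing. We will show that a distributed algorithm sets some switches wrongly in every block. Along some chain of nested blocks, it then pays for the slow way at every level.

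Fix $m,\ell,W$ as in Theorem~\ref{thm:family}, with $m_0\ge10$, and put
\[
T=m^2\ell,\qquad L=2m\ell,\qquad t=\lceil24\ln W\rceil,\qquad w=2^{13}m .
\]

\subsection{A Switch with Many Modes}
Let $\Omega$ be the set of binary matrices with $t$ rows and $w$ columns. A switch has one inlet and one gate for each matrix. A \emph{mode} $i\in I=[w]^t$ selects one entry in each row. Let $\phi_i(x)$ be the matrix $x$ with the selected entries set to zero, and let $S_i=\phi_i(\Omega)$. Every $y\in S_i$ has exactly $2^t$ preimages.

In mode $i$, the switch moves the messages at inlet $x$ to gate $\phi_i(x)$. A client that listens to the gates in $S_i$ then receives everything. The next lemma will imply that the switch cannot do this quickly for many modes at once.

Call two matrices \emph{close} if they differ in at most $2m$ entries of each row. Call a mode $i$ \emph{cheap} for $x$ if at most $t/4$ of the entries of $x$ selected by $i$ are ones.

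\begin{lemma}\label{lem:geometry}
Let $i\in I$ be uniformly random.
\begin{enumerate}
\item[(i)] The average of $\Pr[i\text{ is cheap for }x]$ over $x\in\Omega$ is at most $e^{-t/8}$.
\item[(ii)] If $x$ and $y$ are close, then $\Pr[y\in S_i\text{ and }i\text{ is not cheap for }x]\le4^{-t}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For fixed $i$ and uniform $x$, the selected entries are $t$ independent fair bits, so (i) is Hoeffding's inequality. The event in (ii) requires at least $t/4$ rows in which $i$ selects an entry where $x$ and $y$ differ. The rows are independent, and each has this property with probability at most $2m/w=2^{-12}$. A union bound over sets of rows gives $2^t(2^{-12})^{t/4}=4^{-t}$.
\end{proof}

The number of messages is $k=(m|\Omega|)^{m+1}$, so $\log k=\Theta(m^2\log W)$. For $0\le j\le m$, define the integers
\[
k_j=2^{tj}(m|\Omega|)^{m+1-j},\qquad \nu_j=\bigl((m+1)|\Omega|/2^t\bigr)^j .
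\]
Each $k_j$ is divisible by $m|\Omega|$, and
\begin{equation}\label{eq:sizes}
k_{j+1}=\frac{2^tk_j}{m|\Omega|},\qquad \nu_jk_j=\Bigl(1+\frac1m\Bigr)^jk\le3k .
\end{equation}

\subsection{Hiding the Right Mode}
We use a bipartite graph $\Gamma$ of girth at least $2m+8$ whose sides consist of \emph{servers} of degree $|I|$ and \emph{clients} of degree $m+1$. At each server $u$ we label the edges bijectively by the modes, and we write $i(u,z)$ for the label of the edge to client $z$.

Such a graph exists and is small. Erd\H{o}s and Sachs~\cite{ES} showed that for all $d,g\ge3$ there is a $d$-regular graph of girth at least $g$ on $d^{O(g)}$ vertices. Take $d=(m+1)|I|$ and $g=2m+8$, pass to the bipartite double cover, and split each vertex into vertices of the required degree. Neither step decreases the girth. Thus $\log|V(\Gamma)|=O(m\log m\log W)$, and for large enough $m_0$ we have
\begin{equation}\label{eq:small}
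|V(\Gamma)|\le k,\qquad T\le k .
\end{equation}
Let $N$ be the number of servers, and put $b=Nk^6$.

We will choose a client as a \emph{center} and keep only the clients near it. These clients and their servers form a tree. If every server works for its parent, then every client is helped by at least $m$ of its $m+1$ servers. A server next to the center, however, has to look far away to see which of its clients is the parent. Each block contains $b$ independent copies of this situation, which is too many for the answers to be supplied from outside the block.

\subsection{Network Description}
We first build a \emph{skeleton}. We say ``vertex'' for the skeleton and ``node'' for the network. The skeleton has \emph{narrow} edges, each with a bandwidth, and \emph{trunk} edges, which are wide. Trunk edges have an orientation, which serves only for bookkeeping; all communication is bidirectional. A \emph{pipe} of length $r$ is an oriented path of $r$ trunk edges whose inner vertices are new.

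\paragraph*{Blocks.}
A \emph{block} of level $j\in\{0,\dots,m\}$ is attached to vertices outside it: $\nu_j$ distinct \emph{heads} and one \emph{anchor}. For each server $u$, the block has a \emph{column} consisting of the following.
\begin{enumerate}
\item \textbf{Depot.} There is a vertex $d_u$ and a pipe of length $T+L$ from the anchor to $d_u$, called the \emph{duct}. The inner vertices number $2,\dots,T$ of the duct are also joined to the anchor by narrow edges of bandwidth $k$, called \emph{taps}.
\item \textbf{Inlets.} For each head $h$ and each $x\in\Omega$ there is an \emph{inlet} $r_u(h,x)$. It is joined to $h$ by a narrow edge of bandwidth $k_j/|\Omega|$, called a \emph{feed}. A pipe of length $L$ leads from $d_u$ to the inlet.
\item \textbf{Gates} (only if $j<m$). For each \emph{copy} $c\in[b]$, each head $h$ and each $y\in\Omega$, there are vertices $g^-_{u,c}(h,y)$ and $g^+_{u,c}(h,y)$. They are joined by a narrow edge of bandwidth $k_{j+1}$, called a \emph{gate}. A pipe of length $L$ leads from $d_u$ to $g^+_{u,c}(h,y)$. A \emph{short pipe}, of length $\ell$, leads from $r_u(h,x)$ to $g^-_{u,c}(h,y)$ whenever $x$ and $y$ differ in at most one entry of each row.
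\end{enumerate}
If $j<m$, the block $B$ also contains a \emph{child} block $B(c,z)$ of level $j+1$ for each copy $c$ and each client $z$. The heads of this child are the vertices
\[
g^+_{u,c}(h,y)\quad\text{where $u$ is adjacent to $z$, $h$ is a head of $B$, and $y\in S_{i(u,z)}$.}
\]
There are $(m+1)\nu_j|\Omega|/2^t=\nu_{j+1}$ of them. Its anchor is $d_u$ for the first neighbor $u$ of $z$ in a fixed order of the servers.

The \emph{full skeleton} consists of a root vertex $\rho$ and one block of level $0$, for which $\rho$ is both the head and the anchor. The ducts are there to make the network an expander. They are too long to be traversed in $T$ rounds.

\paragraph*{From the Skeleton to a Graph.}
Let $q_0$ be $k$ times the number of vertices of the full skeleton. The trunk edges form an acyclic digraph in which every vertex is reachable from $\rho$. Put $q_v=q_0$ if $v$ has no outgoing trunk edge, and otherwise
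\[
q_v=\Bigl\lceil\Bigl(1+\frac1\ell\Bigr)\sum_{v\to v'}q_{v'}\Bigr\rceil .
\]
Replace each vertex $v$ by a clique $K_v$ of $q_v$ nodes. Replace each trunk edge by a complete bipartite graph, and each narrow edge by a matching whose size is its bandwidth. In each $K_v$, fix $k$ distinct \emph{ports} $v^\mu$, one for each $\mu\in M$. Add the source $s$ and join it to the ports of $K_\rho$. Number the nodes of this graph once and for all; the numbers are the identifiers.

\paragraph*{The Family.}
For every block $B$ of level less than $m$ and every copy $c$, choose a client $z_c$ as the center. The child $B(c,z)$ is \emph{active} if $z$ is within distance $m+2$ of $z_c$ in $\Gamma$. Delete all inactive children, with everything inside them, and call the surviving blocks \emph{present}. The family $\mathcal G$ consists of the graphs obtained from all choices of centers.

\section{Proof}
\subsection{Proof Outline}
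We begin with the fast schedule. For the lower bound, we show that a message that reaches a child quickly must use a switch, and that a switch helps few modes. We then show that the switches next to some center fail to help that center, and we add up the resulting delays. The following lemma, which gives part (a) of Theorem~\ref{thm:family}, is proved last, in Section~\ref{sec:expansion}.

\begin{lemma}\label{lem:expansion}
All graphs in $\mathcal G$ have the same number $n$ of nodes, with $\log n=\Theta(m^3\log W)$, and their identifiers have $O(\log n)$ bits. Each has minimum degree $k$ and conductance at least $1/(30\ell)$.
\end{lemma}

\subsection{Broadcast with Known Topology}
\begin{lemma}\label{lem:fast}
Every graph in $\mathcal G$ has a CONGEST forwarding schedule of at most $25m\ell$ rounds in which each edge carries at most two different messages.
\end{lemma}
\begin{proof}
We first describe a schedule on the skeleton. In one \emph{step}, any number of messages may cross an edge, but the total number sent over a narrow edge will not exceed its bandwidth. We maintain the following invariant for every present block of level $j$. After $j(\ell+2)$ steps, there is a partition of $M$ into parts of size $k_j$ that are held by distinct heads of the block. For $j=0$, the root holds $M$.

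Let $B$ satisfy the invariant. Each head $h$ that was assigned a part splits it into equal pieces $M(h,x)$, $x\in\Omega$. It sends $M(h,x)$ to $r_u(h,x)$ for every server $u$, which exactly fills the feeds used.

If $j<m$, split each piece further into $m$ equal shares $M(h,x,a)$, $a\in[m]$. Consider a copy $c$. The ball of radius $m+3$ around $z_c$ in $\Gamma$ induces a tree, which we root at $z_c$. Each client $z$ with $B(c,z)$ active picks $m$ of its children $u_1,\dots,u_m$ in this tree. No server is picked twice in this copy.

For $u=u_a$ and $i=i(u,z)$, send $M(h,x,a)$ from $r_u(h,x)$ along a short pipe and across the gate to $g^+_{u,c}(h,\phi_i(x))$. Each gate used carries $2^t$ shares, which is $k_{j+1}$ messages by~\eqref{eq:sizes}. The sets delivered by $u_1,\dots,u_m$ partition $M$ and lie at distinct heads of $B(c,z)$. This took $\ell+2$ steps, so the invariant holds for $B(c,z)$.

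After $m(\ell+2)+1$ steps, the inlets of every column jointly hold $M$. In $L$ more steps they send it to their depot. Every vertex is within $L+\ell$ edges of a depot or of $\rho$ along trunk edges and taps, and we send $M$ along such paths, using each tap once. The total is at most $8m\ell$ steps.

In the graph, $s$ first sends each $\mu$ to $\rho^\mu$, which passes it to all of $K_\rho$. Each step then takes three rounds. In the first, a message $\mu$ crosses a trunk edge between the two ports for $\mu$, or crosses a narrow edge on a matching edge of its own. In the second, its recipient in $K_v$ passes it to $v^\mu$. In the third, $v^\mu$ passes it to all of $K_v$. No edge carries two messages in the same direction and round. An edge that is not inside a clique carries at most one message overall, and an edge inside a clique carries $\mu$ only if one of its ends is the port for $\mu$. The schedule has at most $2+24m\ell\le25m\ell$ rounds.
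\end{proof}

For each message, the edges along which the nodes first receive it, with ties broken arbitrarily, form a spanning tree of depth at most $25m\ell$. These trees are the packing in Theorem~\ref{thm:family}(b). Moreover, $\OPT\ge L$. Indeed, the pipes of length $L$ and the last $L$ edges of the ducts separate the depots from $\rho$, as the next lemma shows. This gives part (b).

\subsection{Fast Messages Use the Switches}
A \emph{long segment} is a pipe of length $L$ from a depot, or the last $L$ edges of a duct. Its inner vertices have degree two in the skeleton. For a block $B$, let $B^\circ$ be the subgraph of the skeleton induced by $B$, including its descendants, with the inner vertices of all long segments removed.

\begin{lemma}\label{lem:components}
Each component of $B^\circ$ has at most one neighbor outside $B$, and is of one of the following types.
\begin{enumerate}
\item[(i)] It consists of the first $T$ inner vertices of a duct of a column of $B$.
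\item[(ii)] It is a \emph{lane} $(u,h)$. This consists of the inlets, short pipes and gates with server $u$ and head $h$, together with components of children, each attached at a single vertex $g^+_{u,c}(h,y)$.
\item[(iii)] It has no neighbor outside $B$.
\end{enumerate}
The depots lie in components of type (iii). Every gate of $B$ is a bridge of its lane, and all inlets $r_u(h,x)$ of the lane are on its $g^-$ side.
\end{lemma}
\begin{proof}
We use downward induction on the level. If the children are ignored, the components are the initial parts of the ducts, the lanes, and the depots as isolated vertices. Their outside neighbors are the anchor, the head $h$, and none, respectively. By induction, each component of a child is adjacent to at most one vertex outside that child, which is a depot or a $g^+$ vertex of $B$. Adding these components therefore merges nothing and creates no cycle through a gate of $B$.
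\end{proof}

Fix a block $B$ of level $j<m$ and an execution of $T$ rounds. We say that a message crosses a skeleton edge if it crosses one of the corresponding edges of the graph. Let $X_u$ be the set of triples $(\mu,h,x)$ such that $\mu$ crosses the feed from $h$ to $r_u(h,x)$. Let $Y_{u,c}$ be the set of triples $(\mu,h,y)$ such that $\mu$ crosses from $g^-_{u,c}(h,y)$ to $g^+_{u,c}(h,y)$. For a mode $i$, define
\[
M_{u,c}(i)=\{\mu:\ \text{there are }(\mu,h,x)\in X_u\text{ and }(\mu,h,y)\in Y_{u,c}\text{ with }x,y\text{ close and }y\in S_i\}.
\]
In an execution that finishes the broadcast, let $a_B(\mu)$ be the first round after which a node of the present block $B$ holds $\mu$.

\begin{lemma}\label{lem:prompt}
Let $B'=B(c,z)$ be present. If $a_{B'}(\mu)<a_B(\mu)+L$, then $\mu\in M_{u,c}(i(u,z))$ for some server $u$ adjacent to $z$.
\end{lemma}
\begin{proof}
Follow a sequence of transmissions that takes $\mu$ from $s$ to its first recipient in $B'$. Project it to the skeleton, keep the part after the last entry into $B$, and erase loops. This gives a simple path $P$ in $B$ with at most $a_{B'}(\mu)-a_B(\mu)<L$ edges, each of which $\mu$ crossed in the direction of $P$.

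The first vertex of $P$ has a neighbor outside $B$, and the last has a neighbor outside $B'$. So neither is an inner vertex of a long segment. Since $P$ is too short to contain a long segment, it lies in one component of $B^\circ$. This component has an outside neighbor and meets a child, so it is a lane $(u,h)$.

Hence $P$ starts at an inlet $r_u(h,x)$, which $\mu$ entered through the feed. It enters $B'$ from a head of $B'$, since the anchor of $B'$ is a depot and lies in no lane. This head is $g^+_{u,c}(h,y)$, where $u$ is adjacent to $z$ and $y\in S_{i(u,z)}$. As gates are bridges, $P$ crosses the gate of this head and no other gate. Before that, it consists of fewer than $L/\ell=2m$ short pipes. Each changes at most one entry per row, so $x$ and $y$ are close.
\end{proof}

Call a mode $i$ \emph{served} by $(u,c)$ if $|M_{u,c}(i)|>k/(2m+2)$.

\begin{lemma}\label{lem:served}
If the load is at most $W$, then each pair $(u,c)$ serves at most a fraction $\eta=12(m+1)/W^2$ of the modes.
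\end{lemma}
\begin{proof}
For each $(\mu,h,y)\in Y_{u,c}$, fix a \emph{partner} $(\mu,h,x)\in X_u$ with $x$ close to $y$, if there is one. If $\mu\in M_{u,c}(i)$, then some $(\mu,h,y)\in Y_{u,c}$ with $y\in S_i$ has a partner $(\mu,h,x)$. Charge $\mu$ to the partner if $i$ is cheap for $x$, and to $(\mu,h,y)$ otherwise. No triple is charged twice.

Let $i$ be uniform. Each pair $(h,x)$ occurs in at most $Wk_j/|\Omega|$ triples of $X_u$. By Lemma~\ref{lem:geometry}(i) and~\eqref{eq:sizes}, the expected charge to $X_u$ is at most $\nu_jk_jWe^{-t/8}\le3kWe^{-t/8}$. Also, $|Y_{u,c}|\le\nu_j|\Omega|k_{j+1}W\le3kW2^t$. By Lemma~\ref{lem:geometry}(ii), the expected charge to $Y_{u,c}$ is at most $3kW2^{-t}$. Since $2^{-t}\le e^{-t/8}\le W^{-3}$, we get $\mathbb E|M_{u,c}(i)|\le6k/W^2$. Markov's inequality completes the proof.
\end{proof}

\subsection{The Servers Cannot Find the Centers}
Fix an algorithm as in Theorem~\ref{thm:family}(c), and fix its random bits. We may assume that its behavior is defined on all incoming traffic. We may also assume that no node ever exceeds load $W$, because suppressing the excess does not change executions of load at most $W$. Choose all centers of all blocks of the full skeleton independently and uniformly.

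In an execution on a block $B$, call a copy $c$ \emph{lucky at $u$} if $u$ is adjacent to $z_c$ and $(u,c)$ serves the mode $i(u,z_c)$.

\begin{lemma}\label{lem:unlucky}
With probability at least $1-2^{-k}$, every present block of level less than $m$ has a copy that is lucky at no server.
\end{lemma}
\begin{proof}
Fix a block $B$ of the full skeleton, of level $j<m$.

\emph{Removing the rest of the network.}
An \emph{advice string} $\pi$ specifies everything that is sent into $B$ over the feeds and taps of its columns in rounds $1,\dots,T$, subject to load $W$. By~\eqref{eq:sizes} and~\eqref{eq:small}, these feeds and taps consist of at most $N(3k+Tk)\le2k^3$ edges. In one round, an edge carries a control string and a subset of $M$, for which there are at most $2^{3k}$ possibilities. So there are at most $2^{6k^5}$ advice strings.

Let $E_\pi$ be the following execution. The nodes of $B$ start as they would if $B$ were present. They receive $\pi$ over the feeds and taps, and nothing over the remaining edges into $B$, which are the first edges of the ducts. This execution depends only on $\pi$ and on the centers of $B$ and its descendants.

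Within $B$, the first inner vertex of each of these ducts is more than $T$ edges away from every gate. So if $B$ is present and $\pi$ is what is really sent, then the sets $X_u$ and $Y_{u,c}$ are the same in $E_\pi$ as in the real execution. It suffices to bound the number of lucky copies in $E_\pi$ for all $\pi$ at once.

\emph{What one server can see.}
Fix $\pi$ and a server $u$. The set $X_u$ is determined by $\pi$. The sets $Y_{u,c}$ are determined by $\pi$ and by the nodes, with their neighbor lists, that lie within distance $T$ of column $u$ inside $B$.

No edge joins two columns of $B$ or two children of $B$. So a path can move from one column to another only through a child $B(c',z)$ whose client $z$ is adjacent to both servers. By Lemma~\ref{lem:components} applied to that child, such a passage contains a long segment. A path of at most $T$ edges thus changes columns at most $T/L=m/2$ times. Starting from column $u$, it visits only columns whose servers are within distance $m$ of $u$ in $\Gamma$, and children adjacent to those columns.

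Consequently, the centers of $B$ influence the sets $Y_{u,c}$ only through the activity of the children $B(c',z)$ with $z$ within distance $m+1$ of $u$. If $z_{c'}$ is adjacent to $u$, then all these children in copy $c'$ are active, whichever neighbor of $u$ the center is.

\emph{Counting lucky copies.}
Let $C_u$ be the set of copies whose center is adjacent to $u$. Condition on $C_u$, on the centers of the other copies, and on all centers inside the children. By the previous paragraph, this determines all the sets $M_{u,c}(i)$. The modes $i(u,z_c)$ for $c\in C_u$ are still independent and uniform. By Lemma~\ref{lem:served}, the copies in $C_u$ are lucky at $u$ independently, each with probability at most $\eta$.

There are $N|I|/(m+1)$ clients, so each copy belongs to $C_u$ independently with probability $(m+1)/N$. Hence any given $k^6$ copies are all lucky at $u$ with probability at most $((m+1)\eta/N)^{k^6}$. The probability that at least $k^6$ copies are lucky at $u$ is therefore at most
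\[
\binom{Nk^6}{k^6}\left(\frac{(m+1)\eta}{N}\right)^{k^6}
\le\left(\frac{12e(m+1)^2}{W^2}\right)^{k^6}\le2^{-k^6},
\]
where we used $W\ge m^2$ and $m\ge10$.

A block has at most $k^8$ children, so there are at most $k^{8m}$ blocks of level less than $m$. A union bound over blocks, servers and advice strings gives probability at most
\[
k^{8m}\cdot k\cdot2^{6k^5}\cdot2^{-k^6}\le2^{-k}.
\]
Outside this event, fewer than $Nk^6=b$ copies of each present block are lucky at some server.
\end{proof}

\subsection{Adding Up the Delays}
\begin{proof}[Proof of Theorem~\ref{thm:family}]
Only part (c) remains. Suppose that the conclusion of Lemma~\ref{lem:unlucky} holds and that the broadcast finishes within $T$ rounds. Let $B_0$ be the block of level $0$. Given a present block $B_j$ with $j<m$, take a copy $c$ that is lucky at no server, and let $B_{j+1}=B_j(c,z_c)$. This block is present.

Every message satisfies $a_{B_{j+1}}(\mu)\ge a_{B_j}(\mu)$, because $B_{j+1}\subseteq B_j$. By Lemma~\ref{lem:prompt}, at most $(m+1)\cdot k/(2m+2)=k/2$ messages satisfy $a_{B_{j+1}}(\mu)<a_{B_j}(\mu)+L$. Summing over the levels,
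\[
\sum_{\mu\in M}a_{B_m}(\mu)\ \ge\ k+m\cdot\frac k2\cdot L\ >\ kT ,
\]
a contradiction.

So for every choice of the random bits, the algorithm succeeds with probability at most $2^{-k}$ over the centers. By averaging, for some choice of the centers it succeeds with probability at most $2^{-k}$ over the random bits.
\end{proof}

In the following applications $k\ge\log^2n$ for large $n$. Thus $k$ control bits cover the CONGEST model, and $2^{-k}\le1/n$.

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:additive}]
Take $W=m^2\ell$. The first $m^2\ell$ rounds of a CONGEST algorithm have load at most $W$, so Theorem~\ref{thm:family}(c) applies to them. By part (b), $m^2\ell\ge(m/25)\cdot\OPT$.

For Theorem~\ref{thm:main}, let $\ell=1$ and $m\to\infty$. Then $\log n=\Theta(m^3\log m)$, so $m=\Theta(\beta(n))$.

For Theorem~\ref{thm:additive}(i), let $\ell=m^{4C}$. Again $m=\Theta(\beta(n))$, with constants depending on $C$. For large $m$ we have $\log n\le m^4$, so $\OPT\ge\ell\ge\log^Cn$. Also $\tmix=O(\ell^2\log n)=\log^{O(C)}n$.

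For Theorem~\ref{thm:additive}(ii), fix $m\ge\max\{m_0,50C\}$ and let $\ell\to\infty$. Then $n\le\ell^{1/\varepsilon}$ for some $\varepsilon>0$ that depends only on $m$. Hence $C\cdot\OPT+n^\varepsilon\le m^2\ell/2+\ell\le m^2\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
Take $\ell=1$ and $W=m^{8C+2}$. Then $m=\Theta(\beta(n))$, and $\log n\le m^4$ for large $m$. Parts (a) and (b) of Theorem~\ref{thm:family} give the conductance and the good packing, with $\delta=k$.

Turn the packing algorithm into a forwarding algorithm as follows. Run it for $\lfloor m^2/2\rfloor$ rounds. Assign the messages evenly to the first $\lceil k/\log^Cn\rceil$ trees by a fixed rule, and flood all messages along their trees simultaneously. Suppose that the output has the required size and weight, and diameter at most $m^2/2$. Then the broadcast finishes within $m^2$ rounds, with load at most $\lceil\log^Cn\rceil\log^Cn\le W$. By part (c), this has probability at most $1/n$ on some graph of the family.
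\end{proof}

\subsection{Size and Expansion}\label{sec:expansion}
\begin{proof}[Proof of Lemma~\ref{lem:expansion}]
\emph{Size.}
No trunk edge is oriented out of a block, so corresponding vertices in blocks of the same level have cliques of the same size. By the girth and the degrees of $\Gamma$, the number of active children in a copy does not depend on its center. By downward induction, all present blocks of a level have the same number of nodes, regardless of the centers. So $n$ is the same throughout $\mathcal G$. Every copy has an active child, and hence $n\ge b^m\ge k^{6m}$.

A block has $k^{O(1)}$ children and $k^{O(1)}$ vertices in its columns, so the full skeleton has $k^{O(m)}$ vertices and edges. Since $q_0\ge\ell$, every vertex with an outgoing trunk edge satisfies $q_v\le(1+2/\ell)\sum_{v\to v'}q_{v'}$. An oriented trunk path has at most $(m+1)(T+L)+L+\ell=O(m^3\ell)$ edges. Only the $g^-$ vertices have several incoming trunk edges, and they have no outgoing ones. So a maximal oriented path from $\rho$ is determined by its last edge, and there are $k^{O(m)}$ such paths. Therefore every clique has size at most
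\[
q_\rho\le q_0\cdot k^{O(m)}\cdot(1+2/\ell)^{O(m^3\ell)}=2^{O(m^3\log W)}.
\]
This bounds both $n$ and the range of the identifiers. The source has degree $k$, and every other node has degree at least $q_0-1\ge k$.

\emph{Conductance.}
Orient each edge of the graph that comes from a trunk edge in the same way as that trunk edge, and orient the edges at $s$ towards $s$. Let $\din(p)$ and $\dout(p)$ count the oriented edges entering and leaving a node $p$.

A node $p\in K_v$ has at most $q_v$ clique edges and at most $q_0\le q_v$ matching edges. It also has $\dout(p)\le q_v\ell/(\ell+1)+1\le q_v$. If $v\ne\rho$, then $\din(p)\ge(1+1/\ell)q_v$, and so
\[
\din(p)-\dout(p)\ \ge\ \frac{\din(p)}{\ell+1}\ \ge\ \frac{\deg(p)}{4(\ell+1)} .
\]
These inequalities also hold for $p=s$. With $q=q_\rho$, a node $p\in K_\rho$ has $\deg(p)\le3q$ and $\din(p)-\dout(p)\ge-q$.

Given a cut, let $S$ be a side that contains $r\le q/2$ nodes of $K_\rho$. The edges inside $K_\rho$ give $|\partial S|\ge rq/2$. Oriented edges inside $S$ cancel in the sum below, so
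\[
|\partial S|\ \ge\ \sum_{p\in S}\bigl(\din(p)-\dout(p)\bigr)\ \ge\ \frac{\vol(S\setminus K_\rho)}{4(\ell+1)}-rq .
\]
Hence $\vol(S)\le12(\ell+1)|\partial S|+3rq\le(12\ell+18)|\partial S|\le30\ell\,|\partial S|$.
\end{proof}

\section{Scope of the Lower Bound}
\paragraph*{Splitting Messages Does Not Help.}
Fix an integer $C\ge1$. Suppose that messages may be cut into pieces that are forwarded separately, with up to $\log^Cn$ pieces per edge and round. Regard the first piece of each message as the message itself, and all other pieces as control bits. This is a forwarding algorithm whose load after $m^2$ rounds is at most $m^2\log^Cn$. Theorem~\ref{thm:family} with $\ell=1$ and $W=m^{4C+2}$ again gives overhead $\Omega(\beta(n))$.

\paragraph*{Coding Is Not Covered.}
Lemma~\ref{lem:served} counts copies of messages, whereas one coded packet on a gate may be useful to clients of many modes. We prove no lower bound for broadcast algorithms that use coding. Our graphs are also far from regular, and we make no claim about the random graphs treated in~\cite{PW}.

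\section{Conclusion}
For broadcast by forwarding, not knowing the network costs a polylogarithmic factor, and constant conductance does not remove this cost. The overheads in~\cite{PW,EGP2} can thus be lowered at best to $\log^{1/3-o(1)}n$ without coding.

Two questions remain open. The first is the right exponent. Ours is $1/3$ because each of the $m$ levels multiplies the size of the network by a power of $k$, and $\log k$ is about $m^2$. The second is whether coding allows constant overhead in an unknown network.

\begin{thebibliography}{99}
\bibitem{CGK} K.~Censor-Hillel, M.~Ghaffari, and F.~Kuhn. Distributed connectivity decomposition. In \emph{PODC}, 2014.
\bibitem{CCDGL} S.~Chandra, Y.-J. Chang, M.~Dory, M.~Ghaffari, and D.~Leitersdorf. Fast broadcast in highly connected networks. In \emph{SPAA}, 2024.
\bibitem{CPT} J.~Chuzhoy, M.~Parter, and Z.~Tan. On packing low-diameter spanning trees. arXiv:2006.07486, 2020.
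\bibitem{EGP1} G.~Emdin, R.~Guerraoui, and A.~Paramonov. On the completion time of broadcast. arXiv:2611.37489, 2026.
\bibitem{EGP2} G.~Emdin, R.~Guerraoui, and A.~Paramonov. Universally optimal CONGEST broadcast. arXiv:2612.30928, 2026.
\bibitem{ES} P.~Erd\H{o}s and H.~Sachs. Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe}, 12, 1963.
\bibitem{FHKS} P.~Flor\'een, M.~Hassinen, P.~Kaski, and J.~Suomela. Tight local approximation results for max-min linear programs. In \emph{ALGOSENSORS}, 2008.
\bibitem{Gha} M.~Ghaffari. Distributed broadcast revisited: Towards universal optimality. In \emph{ICALP}, 2015.
\bibitem{HHW} B.~Haeupler, D.~E. Hershkowitz, and D.~Wajc. Near-optimal schedules for simultaneous multicasts. arXiv:2001.00072, 2020.
\bibitem{HWZ} B.~Haeupler, D.~Wajc, and G.~Zuzic. Network coding gaps for completion times of multiple unicasts. In \emph{FOCS}, 2020.
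\bibitem{LL} S.~Li and B.~Laekhanukit. Polynomial integrality gap of flow LP for directed Steiner tree. In \emph{SODA}, 2022.
\bibitem{Lin} N.~Linial. Locality in distributed graph algorithms. \emph{SIAM J. Comput.}, 21(1), 1992.
\bibitem{PW} A.~Paramonov and R.~Wattenhofer. Broadcast in almost mixing time. arXiv:2502.02165, 2025.
\bibitem{Peleg} D.~Peleg. \emph{Distributed Computing: A Locality-Sensitive Approach}. SIAM, 2000.
\bibitem{PR} D.~Peleg and V.~Rubinovich. A near-tight lower bound on the time complexity of distributed minimum-weight spanning tree construction. \emph{SIAM J. Comput.}, 30(5), 2000.
\bibitem{SJ} A.~Sinclair and M.~Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. \emph{Inf. Comput.}, 82(1), 1989.
\bibitem{ZK} L.~Zosin and S.~Khuller. On directed Steiner trees. In \emph{SODA}, 2002.
\end{thebibliography}

\end{document}
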